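# Implicit Regularization of Dropout Beyond the Last Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout on the last hidden layer of a network is equivalent to an explicit quadratic penalty. Its effect on the inner layers of nonlinear networks has mostly been studied through expansions in the noise and through experiments. We analyze the exact dropout loss of ReLU networks of width $m$, with squared error and dropout after every hidden layer.

At the optimum, the last hidden layer costs $\Theta(1/m)$, while all inner layers together cost either $\Theta(m^{-3/2})$ or $e^{-\Theta(m)}$. We give the criterion that separates the two cases. It follows that the last hidden layer condenses onto at most two functions in regression, and onto one function per class in classification.

For two hidden layers and binary labels that can be separated by a polytope, we identify the regularizer of the first layer explicitly. Its minimizers solve the linear programming relaxation of finding a separating polytope with the fewest facets. The first layer condenses onto the facets of a polytope teacher with Gaussian inputs, but on other data it is forced to spread evenly. For a teacher with $r$ facets in $\mathbb R^d$ and any input distribution, every minimizer of sufficient width can be pruned at random to $O(r\log n)$ neurons, with test error $\tilde O(rd/n)$. No margin or weight norm enters this bound.

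## 1 Introduction

Dropout [1] keeps each hidden neuron with probability $p$ at every training step and rescales the kept neurons by $1/p$. Training is then stochastic gradient descent on the loss averaged over the masks. Zhang and Xu [2] computed this average when only the last hidden layer is masked. It equals the squared error plus a penalty $R_1$ on the output of each neuron. They related $R_1$ to flatness and to *condensation*, the clustering of neurons onto a few orientations.

Their experiments suggest two claims that their theory does not reach. One is that dropout acts similarly in the other layers. The other is that a wide network with dropout learns a narrow teacher from about as many samples as the teacher has parameters.

We study ReLU networks with dropout after every hidden layer. The noise of the last hidden layer goes straight to the output. The noise of an inner layer first passes through nonlinear units, which can correct it. We prove that minimizers do correct it (Theorem 1). For binary classification with two hidden layers, the remaining cost is, to high relative accuracy,

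$$R_{\rm cov}=\frac1{2n}\sum_{i:\,y_i=0}(1-p)^{N_i},$$

where $N_i$ counts the first-layer neurons that separate $x_i$ from the entire positive class (Theorem 2). This regularizer counts neurons and involves no norm. The two theorems have three implications.

Firstly, condensation depends on the layer. The last hidden layer condenses onto a number of functions that depends on neither the sample size nor the input dimension (Theorem 3). The first layer condenses onto the facets of a polytope teacher (Theorem 4). However, there are data that two first-layer neurons can fit, on which every minimizer spreads its first layer evenly over $n-1$ directions (Theorem 5).

Secondly, dropout alone yields generalization from a sample size equal to the teacher's parameter count, up to logarithms (Theorem 6). The guarantee does not deteriorate as the width grows.

Thirdly, flatness does not explain this selection. Networks with very different values of $R_{\rm cov}$ have identical local loss landscapes (Proposition 1).

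All results concern minimizers and near-minimizers of the dropout loss. We do not prove that gradient descent reaches them.

## 2 Related Works

Explicit forms of the dropout penalty are known for generalized linear models [3], linear networks [4, 5], and one masked layer followed by a linear output [2, 6]. For deep nonlinear networks, [7] derives a regularizer from a second-order expansion in the masks, and [8] derives limiting dynamics for vanishing noise. At a fixed dropout rate, [9, 10] show that the penalty disappears from large-network dynamics over bounded training horizons.

The closest work is that of Helmbold and Long [11]. They study the unexpanded objective for ReLU networks, establish its scale invariance, and show that it can force negative weights on simple data. We determine the order of the inner-layer cost for all data sets with distinct inputs, and the variational problem that the first layer solves in classification.

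The survey [12] reports condensation in the last convolutional layer of a trained ResNet but not in its first. The proposal that condensation allows learning from the teacher's parameter count is developed in [13]. Condensation of the last layer by class is a form of neural collapse [14]. For ResNets and transformers with weight decay, collapse is known to be optimal in the limit of large depth [15]. Theorem 3 obtains it from dropout, already with two hidden layers. That flatness need not imply generalization was shown in another setting in [16].

Several ingredients are classical. Reliable computation by replicated gates goes back to von Neumann [17], and [18] connects dropout with erasure coding. ReLU representations of polytopes are used in [19]. Fractional covers are studied in [20], and learning by covering in [21]. Our pruning argument follows the sampling proof of the margin bound for voting classifiers [22].

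## 3 Preliminary

### 3.1 Deep Neural Networks with Dropout

Consider an $L$-layer fully connected network, $L\ge3$, whose $L-1$ hidden layers have width $m$ and activation $\sigma(z)=\max(z,0)$. Fix $p\in(0,1)$. The mask entries $\xi^{[l]}_j$ are independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. Their variance is $\lambda=(1-p)/p$. The masked network is

$$h^{[1]}=\sigma(W^{[1]}x+b^{[1]}),\qquad h^{[l]}=\sigma\big(W^{[l]}(\xi^{[l-1]}\odot h^{[l-1]})+b^{[l]}\big)\quad(2\le l\le L-1),$$

$$f^{\rm drop}_\theta(x)=\sum_{k=1}^m a_k\,\xi^{[L-1]}_k\,h^{[L-1]}_k .$$

The parameters $\theta$ are unconstrained, and there is no output bias. Layers $1,\dots,L-2$ are the *inner layers*. The test-time network $f_\theta$ has all masks equal to one. The output is scalar except in Theorem 3(ii).

### 3.2 Loss Function

For data $S=\{(x_i,y_i)\}_{i=1}^n$, the dropout loss is

$$R(\theta)=\frac1{2n}\sum_{i=1}^n\mathbb E\,|f^{\rm drop}_\theta(x_i)-y_i|^2 .$$

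For a function $g$ of the input and the masks, put $\|g\|^2=\frac1n\sum_i\mathbb E|g(x_i)|^2$, with inner product $\langle\cdot,\cdot\rangle$. Let $o_k=a_kh_k^{[L-1]}$ and $F=\sum_ko_k$. Both still depend on the inner masks. Averaging over the last mask, as in [2, Lemma 1], gives

$$2R(\theta)=\|F-y\|^2+\lambda\sum_{k=1}^m\|o_k\|^2. \tag{1}$$

The letters $c,C$ denote positive constants that may change between lines. Their dependence is stated with each theorem.

## 4 Implicit Regularization of the Inner Layers

We use two settings.

**Setting 1 (general data).** The depth is $L\ge3$, the inputs are distinct, and the labels are not all equal.

**Setting 2 (binary classification).** The depth is $L=3$. The labels are $1$ (*positive*) and $0$ (*negative*), and both occur. No negative input lies in the convex hull of the positive inputs.

The hull condition holds for every labeling of distinct points on a sphere.

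### 4.1 The Order of the Cost

Write $y_\pm=\max(\pm y,0)$ and $B=\|y_+\|+\|y_-\|$. For nonnegative integers with $m_++m_-=m$, define

$$\Phi(m_+)=\frac\lambda2\left(\frac{\|y_+\|^2}{m_++\lambda}+\frac{\|y_-\|^2}{m_-+\lambda}\right),\qquad R_0=\min_{m_+}\Phi(m_+)=\frac{\lambda B^2}{2m}+O(m^{-2}).$$

The expansion follows from Cauchy–Schwarz and rounding. Put $\mathcal E(\theta)=R(\theta)-R_0$ and $\mathcal E^*=\inf_\theta\mathcal E(\theta)$.

**Lemma 1 (the cost of the last hidden layer).** *Given $\theta$, let $\mathcal K_+=\{k:a_k\ge0\}$ and $\mathcal K_-=\{k:a_k<0\}$, with sizes $m_\pm$. Put $t_k=\pm y_\pm/(m_\pm+\lambda)$ for $k\in\mathcal K_\pm$, and $F^*=\sum_kt_k$. Then $R(\theta)\ge\Phi(m_+)$, and*

$$2\mathcal E(\theta)\ge\|F-F^*\|^2+\lambda\sum_k\|o_k-t_k\|^2+\frac{2\lambda}{m_++\lambda}\sum_{k\in\mathcal K_-}\langle|o_k|,y_+\rangle. \tag{2}$$

Thus $R_0$ is the optimal loss when the last hidden neurons can compute arbitrary nonnegative functions without noise. It depends only on the labels. The remainder $\mathcal E$ is the cost of the inner layers.

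**Definition 1 (digital data).** The data are *digital at depth $L$* if the labels take at most one positive value and at most one negative value. When $L=3$, we also require that neither $\operatorname{conv}\{x_i:y_i>0\}$ nor $\operatorname{conv}\{x_i:y_i<0\}$ contains an input with a different label.

**Theorem 1 (the cost of the inner layers).** *Under Setting 1, for all sufficiently large $m$,*

$$e^{-Cm}\le\mathcal E^*\le e^{-cm}\quad\text{if the data are digital at depth }L,$$

$$cm^{-3/2}\le\mathcal E^*\le Cm^{-3/2}\quad\text{otherwise}.$$

*The constants depend only on $S,L,p$.*

An average of $m$ masked neurons has variance of order $1/m$, so one might expect each layer to cost that much. Theorem 1 shows that an optimal network never pays this price in an inner layer. Noise of size $m^{-1/2}$ can be cancelled by about $\sqrt m$ neurons of the last hidden layer. Both their penalty and the cost of diverting them from the main signal are of order $m^{-3/2}$.

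### 4.2 The Regularizer of the First Layer

Assume Setting 2. Call an open half-space *pure* if it contains no positive input. We also count the empty set as pure.

**Definition 2 (fractional covering number).** A *fractional cover* assigns nonnegative weights to finitely many pure half-spaces so that each negative input receives total weight at least one. The least total weight of a fractional cover is denoted by $\tau$.

Integer weights would give the least number of facets of a polytope that contains all positive inputs and no negative one. In particular, $1\le\tau\le n$.

For pure half-spaces $H_1,\dots,H_m$, define

$$N_i=\#\{j:x_i\in H_j\},\qquad R_{\rm cov}=\frac1{2n}\sum_{i:\,y_i=0}(1-p)^{N_i}.$$

Let $R^*_{\rm cov}$ be the minimum over all such $m$-tuples. A network determines a tuple, and hence a value $R_{\rm cov}(\theta)$, through its first layer:

$$\bar h_j=\max_{i:\,y_i=1}h^{[1]}_j(x_i),\qquad H_j=\{x:h_j^{[1]}(x)>\bar h_j\}.$$

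The infimum of $R$ need not be attained. We call $\theta$ a *near-minimizer* if $\mathcal E(\theta)\le(1+m^{-4})\mathcal E^*$. This includes every global minimizer.

**Theorem 2 (dropout solves a covering problem).** *Assume Setting 2 and put $\beta=m/(m+\lambda)$. The following hold with constants depending only on $p$.*

*(i) Every $m$-tuple of pure half-spaces arises from a network with $\mathcal E=\beta R_{\rm cov}$.*

*(ii) Every network with $\delta:=C\sqrt{nm^3\mathcal E(\theta)}\le1$ satisfies*

$$\mathcal E(\theta)\ge(1-\delta)^2\beta R_{\rm cov}(\theta).$$

*(iii) If $m\ge C\tau\log n$, then $(1-2m^{-5})\beta R^*_{\rm cov}\le\mathcal E^*\le\beta R^*_{\rm cov}$, where*

$$\frac{(1-p)^{m/\tau}}{2n}\le R^*_{\rm cov}\le\frac12\min\left\{e^{-pm/\tau},\,(1-p)^{m/\tau-n}\right\}. \tag{3}$$

*(iv) At these widths, every near-minimizer has $R_{\rm cov}(\theta)\le(1+2m^{-4})R^*_{\rm cov}$, and $N_i\ge m/\tau-Cn$ for each negative input. All its output weights are positive, and all entries of $W^{[2]}$ are negative.*

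In particular, $\frac1m\log\mathcal E^*\to\frac1\tau\log(1-p)$. Give each first-layer neuron of a near-minimizer the weight $\tau/m$, and identify half-spaces that contain the same training inputs. By (iv), every limit point as $m\to\infty$ is an optimal fractional cover.

## 5 The Effect of Dropout on Condensation

### 5.1 The Last Hidden Layer

**Theorem 3 (condensation of the last hidden layer).** *Assume Setting 1, let $m$ be sufficiently large, and let $R(\theta)\le\inf R+m^{-3/2}$. The constants depend only on $S,L,p$.*

*(i) For real labels, let $\mathcal F=\{y_+/\|y_+\|,\,-y_-/\|y_-\|\}$, omitting a part that vanishes. Then*

$$\frac1m\sum_k\min_{\phi\in\mathcal F}\|mo_k-B\phi\|^2\le Cm^{-1/2}.$$

*(ii) For one-hot labels $e_\alpha$ with class frequencies $\pi_\alpha>0$, put $B=\sum_\alpha\sqrt{\pi_\alpha}$ and $\mathcal F=\{\pi_\alpha^{-1/2}\mathbf 1_{\{y=e_\alpha\}}e_\alpha\}_\alpha$. Then the same average is at most $Cm^{-1/4}$.*

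So in classification almost every last hidden neuron becomes a detector of one class. The norm here averages over the training inputs and the masks.

### 5.2 The First Layer Condenses onto a Polytope Teacher

Let $Q_0\subset\mathbb R^{d_0}$ be a possibly unbounded polytope with nonempty interior and exactly $r\ge1$ facets. Put $Q=Q_0\times\mathbb R^{d-d_0}$. Let $T_1,\dots,T_r$ be the open half-spaces beyond its facets.

Represent half-spaces as $\{v\cdot x>t\}$ with $|v|=1$, and measure their distance by $\min\{1,|v-v'|+|t-t'|\}$. Let $\Delta(H)$ be the distance from $H$ to the nearest $T_l$, with $\Delta(\emptyset)=1$.

**Theorem 4 (condensation of the first layer).** *Let $L=3$, let the $x_i$ be independent standard Gaussian vectors, and let $y_i=\mathbf 1_Q(x_i)$. Suppose $\epsilon_n:=d\log n/n\le c$. With probability at least $1-1/n$, every near-minimizer of every width $m\ge C\log n$ satisfies*

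$$\frac1m\sum_j\Delta(H_j)\le C\left(\epsilon_n+\frac1m\right).$$

*Each $T_l$ is the nearest one for a fraction $1/r+O(\epsilon_n+1/m)$ of the neurons. The constants depend only on $p$ and $Q_0$.*

### 5.3 The First Layer Can Be Forced to Spread

Repeating the neurons of a narrow network is a repetition code against erasures. A fractional cover can be a better code, and then dropout prefers it.

**Theorem 5 (failure of condensation onto the narrowest network).** *Let $L=3$ and let $\nu\ge3$ be odd. Label the origin of $\mathbb R^2$ by $1$, and the vertices of a regular $\nu$-gon centered there by $0$. A network with two first-layer neurons fits these data exactly.*

*Nevertheless, there are $\nu$ equally spaced directions with the following property. For every sequence of near-minimizers with $m\to\infty$, each direction has a fraction $1/\nu+o(1)$ of the first-layer weight vectors within angle $\pi/(2\nu)$ of it.*

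## 6 The Effect of Dropout on Generalization

A network predicts the label $1$ when its output exceeds $1/2$. To *prune* a three-layer network to width $s$, draw $s$ first-layer neurons uniformly with replacement and multiply their outgoing weights by $m/s$. Keep any one second-layer neuron, chosen in advance, and multiply its output weight by $m+\lambda$. Nothing is retrained.

**Theorem 6 (generalization at the teacher's parameter count).** *Let $L=3$. Let $\mathcal D$ be any distribution on $\mathbb R^d$, and let $Q$ be any intersection of $r$ closed half-spaces. Draw $n$ independent inputs from $\mathcal D$ and label them by $\mathbf 1_Q$. Put*

$$s=\lceil Cr\log n\rceil,\qquad\varepsilon=\frac{Crd\log^3n}{n},$$

*with constants depending only on $p$. Outside an event of probability $1/n$, whenever both labels occur, every near-minimizer of every width $m\ge Cr\log n$ satisfies (i) and (ii).*

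*(i) With probability at least $1-1/n$ over the pruning, the network pruned to width $s$ classifies all training inputs correctly and has test error at most $\varepsilon$.*

*(ii) The full network satisfies $\mathcal D\{x\notin Q:f_\theta(x)>1/2\}\le C\varepsilon$. It is correct on all of $Q\setminus\bigcup_jH_j$.*

*(iii) In the setting of Theorem 4, with probability at least $1-3/n$, every such full network has test error at most $C\sqrt{(d\log n)^{3/2}/n}$. Here $C$ also depends on $Q_0$.*

The rate in (i) is optimal up to logarithms, since intersections of $r$ half-spaces have VC dimension $\Omega(rd)$ for $d\ge4$ [23].

Pruning cannot be omitted from a distribution-free statement. Let the positive inputs be uniform on a circle in a plane of $\mathbb R^3$, and let the negative class be one point off that plane. For each pair of neighboring positive samples, some pure half-space contains both the negative point and the open arc between the pair. Any tuple of these half-spaces is optimal. Using all of them, the construction in Theorem 2(i) with large weights rejects nearly the whole circle. In (iii), condensation of the first layer rules out this behavior.

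## 7 The Regularizer and the Flatness of the Solution

The network in Theorem 2(i) is

$$f^{\rm drop}_\theta(x)=\frac1{m+\lambda}\sum_k\xi_k^{[2]}\,\sigma\Big(1-M\sum_j\xi_j^{[1]}h_j^{[1]}(x)\Big). \tag{4}$$

Here $h_j^{[1]}$ is positive exactly on $H_j$, and $Mh_j^{[1]}(x_i)>1$ whenever $x_i\in H_j$. Lowering the biases slightly makes all first-layer preactivations strictly negative on the positive inputs, without changing any $N_i$. We assume this below.

**Proposition 1 (all covers are equally flat).** *Suppose the $H_j$ cover the negative inputs. For parameters near those of (4) and real mask values near one, the output at $x_i$ is $y_i\sum_ka_k\xi_k^{[2]}b_k^{[2]}$.*

*Proof.* On a positive input, every first-layer neuron is strictly inactive. On a negative input, every second-layer neuron is strictly inactive. Both conditions persist under small perturbations, as does $b_k^{[2]}>0$. ∎

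Hence the Hessian of the unmasked loss is the same for all covers, and so is every coefficient of its expansion in the masks. The true cost $\beta R_{\rm cov}$ is at least $\beta(1-p)/(2n)$ if some negative input is covered only once. It is exponentially small for an optimal cover.

## 8 Conclusion and Discussion

Dropout regularizes the last hidden layer and the inner layers differently. The last layer pays for its variance and condenses. The inner layers pay for correcting their noise, or for the rare masks that defeat the correction. In three-layer classification, the latter cost is governed by a fractional count of neurons. This yields condensation onto a polytope teacher and generalization independent of the width. It also shows that condensation onto a narrowest network is not a general property of dropout.

We have not determined the first layer of minimizers when the cost is $\Theta(m^{-3/2})$, which includes the regression experiments of [2]. The exact exponential rate for $L\ge4$ is also open, as are other activations and losses, and the question of when training reaches these minimizers.

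## Appendix A: Proofs for Main Paper

We use two published results.

- **Relative VC inequality** [24, Theorem 5.1]. Let $\hat P$ be the empirical measure of $n\ge2$ independent samples from $P$. For a class of sets of VC dimension $V\ge1$, with probability at least $1-1/n$, every set $E$ in the class satisfies
$$\big|\sqrt{\hat P(E)}-\sqrt{P(E)}\big|\le C\sqrt{V\log n/n}. \tag{5}$$
- **VC dimension of ReLU networks** [25]. Thresholded ReLU networks of bounded depth with $W$ parameters have VC dimension $O(W\log W)$.

### A.1 Proof for Lemma 1 and an Auxiliary Lemma

*Proof of Lemma 1.* Put $t^\pm=\pm y_\pm/(m_\pm+\lambda)$. These functions have disjoint supports, and $y-F^*=\lambda(t^++t^-)$. Expanding (1) around $o_k=t_k$ gives

$$2R=2\Phi(m_+)+\|F-F^*\|^2+\lambda\sum_k\|o_k-t_k\|^2-2\lambda\sum_{k\in\mathcal K_+}\langle o_k,t^-\rangle-2\lambda\sum_{k\in\mathcal K_-}\langle o_k,t^+\rangle .$$

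Each inner product is nonpositive, since $o_k$ has the sign of $a_k$. Both claims follow. ∎

**Lemma 2 (affine functions of a mask).** *There is $\kappa=\kappa(p)\ge1$ such that every $Z=b+\sum_jg_j\xi_j$ with deterministic coefficients has the following properties.*

*(a) $\mathbb EZ^2\le\kappa(\mathbb E|Z|)^2$.*

*(b) If $t>0$ and $e:=\mathbb E(\sigma(Z)-t)^2\le t^2/(4\kappa)$, then $\mathbb E(Z-t)^2\le2e$.*

*Proof.* Expanding the centered fourth moment shows that $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$, with $\kappa=8(3+\mathbb E(\xi_1-1)^4/\lambda^2)$. Hölder's inequality gives (a).

For (b), we have $\mathbb P(Z<0)\le e/t^2\le1/(4\kappa)$. Applying Cauchy–Schwarz and the fourth-moment bound to $Z-t$ gives

$$\mathbb E(Z-t)^2\le e+\mathbb E\big[(Z-t)^2\mathbf 1_{Z<0}\big]\le e+\tfrac12\mathbb E(Z-t)^2.\qquad∎$$

### A.2 Proof for Theorem 1

**Construction of the inner layers.** Each inner layer consists of at most $2n$ groups of $\lfloor m/(2n)\rfloor$ identical neurons. Unused neurons are zero. Let $\Omega$ be the event that every group keeps at least one neuron. Then $\mathbb P(\Omega^c)\le Ce^{-cm}$.

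Choose $w$ such that the numbers $s_i=w\cdot x_i$ differ pairwise by at least one. The first-layer groups compute $\sigma(\pm(w\cdot x-s_i))$. Let $\Gamma_i^{[1]}$ be the masked sum of the two groups with index $i$. It is always nonnegative, and on $\Omega$,

$$\Gamma_i^{[1]}(x_i)=0,\qquad\Gamma_i^{[1]}(x_{i'})\ge1\quad(i'\ne i). \tag{6}$$

For $2\le l\le L-2$, group $i$ of layer $l$ computes $\sigma(1-\Gamma_i^{[l-1]})\in[0,1]$. On $\Omega$ this is the indicator of $x_i$ on the data. Let $\Gamma_i^{[l]}$ be the masked sum of all the other groups of that layer, so that (6) persists. Write $\Gamma_i=\Gamma_i^{[L-2]}$.

On $\Omega$, the group values in layer $L-2$, together with the constants, span all functions on the data. For $L=3$ this is piecewise linear interpolation. The average mask of a group is bounded, has mean one, and has variance $O(1/m)$. Hence, for every fixed $v\in\mathbb R^n$, there is an affine function $Z$ of the masked activations of layer $L-2$ with

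$$|Z(x_i)|\le C\ \text{ for all masks},\qquad\|Z-v\|^2\le C/m.$$

**Upper bound for all data.** Suppose $v\ge0$, and take $M\ge\sup|Z|+\max_iv_i$. On $\Omega$, at every training input,

$$v=\sigma(Z)-\sigma(-Z)-\sum_i\sigma(Z-v_i-M\Gamma_i)+\sum_i\sigma(v_i-Z-M\Gamma_i). \tag{7}$$

Indeed, at $x_i$ the right side is $Z-(Z-v_i)$. All terms are bounded for all masks. The first has norm at most $\|v\|+Cm^{-1/2}$. The other $2n+1$ have norm at most $Cm^{-1/2}$.

Apply (7) to each nonzero $v\in\{y_+,y_-\}$, with the corresponding output sign, and allot it $\lfloor m\|v\|/B\rfloor$ last hidden neurons. Split each small term equally among $\lceil\sqrt m\rceil$ neurons, and split the first term among the rest. A term $g$ split among $N$ neurons contributes $\|g\|^2/N$ to $\sum_k\|o_k\|^2$. Also $\|F-y\|^2\le C\,\mathbb P(\Omega^c)$. Therefore

$$2R\le\frac{\lambda B^2}{m}+Cm^{-3/2}, \tag{8}$$

and $\mathcal E^*\le Cm^{-3/2}$.

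**Upper bound for digital data.** For each class with nonzero label, we can form a nonnegative masked sum $\Gamma$ that, on $\Omega$, vanishes on the class and is at least one on the other inputs. If $L\ge4$, sum the indicator groups of the other inputs. If $L=3$, use instead one first-layer group for each pair of a class and an input outside it, given by a separating hyperplane.

Choose $m_\pm$ attaining $R_0$, and let each $o_k$ be the appropriate multiple of $\sigma(1-\Gamma)$. Then $o_k=t_k$ on $\Omega$, and $\sum_k|o_k|\le C$ always. Thus $\mathcal E\le C\,\mathbb P(\Omega^c)$.

**Exponential lower bound.** For both lower bounds we may assume $\mathcal E\le m^{-3/2}$. Then $\Phi(m_+)\le C/m$, so $m_\pm\ge cm$ whenever $y_\pm\ne0$. Consequently $F^*=y+O(1/m)$.

With probability $(1-p)^m$ the whole first layer is dropped, and $F$ does not depend on the input. Since $y$ is not constant, (2) gives $\mathcal E\ge c(1-p)^m$.

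**Lower bound for data that are not digital.** After changing the sign of $y$ if necessary, the set $I=\{i:y_i>0\}$ violates Definition 1.

If $L\ge4$, fix a realization of the masks of layers $1,\dots,L-3$ whose conditional loss is at most $R(\theta)$. Lemma 1 uses only the signs of the $o_k$, so it applies conditionally. We may therefore treat $h_j=h_j^{[L-2]}\ge0$ as deterministic functions of the input.

For $k\in\mathcal K_+$, write $(m_++\lambda)o_k=\sigma(z_k)$, where $z_k$ is affine in the $\xi_jh_j$. Put

$$e_k=\sum_i\mathbb E\big(\sigma(z_k(x_i))-(y_i)_+\big)^2.$$

By (2), $\sum_ke_k\le Cm^2\mathcal E$. Let $\mathcal G$ be the set of $k\in\mathcal K_+$ with $e_k\le\min_{i\in I}y_i^2/(4\kappa)$. Fix $i\in I$.

- For $k\in\mathcal G$, Lemma 2(b) and the inequality $\sigma(z)-z\le(z-y_i)^2/(4y_i)$ give $\mathbb E|\sigma(z_k(x_i))-z_k(x_i)|\le Ce_k$.
- For $k\in\mathcal K_+\setminus\mathcal G$, we have $\mathbb E\sigma(z_k(x_i))\le y_i+\sqrt{e_k}\le Ce_k$.
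- The last term of (2) gives $\sum_{k\in\mathcal K_-}\mathbb E|o_k(x_i)|\le Cm\mathcal E$.

So the single affine function

$$Z=\frac1{m_++\lambda}\sum_{k\in\mathcal G}z_k=b+\sum_jW_j\xi_jh_j$$

satisfies $\mathbb E|F(x_i)-Z(x_i)|\le Cm\mathcal E$. The first term of (2) and Lemma 2(a) now yield

$$\Big(b+\sum_jW_jh_j(x_i)-F^*(x_i)\Big)^2+\lambda\sum_jW_j^2h_j(x_i)^2\le C\big(m\mathcal E+\sqrt{\mathcal E}\big)^2.$$

By Cauchy–Schwarz, for every $i\in I$,

$$|b-F^*(x_i)|+\sum_j|W_j|h_j(x_i)\le\zeta,\qquad\zeta:=C\big(m^{3/2}\mathcal E+m^{-1/4}\big). \tag{9}$$

If two positive labels differ, (9) forces $\zeta\ge c$.

Otherwise $L=3$, and some input $x_0$ with nonpositive label lies in $\operatorname{conv}\{x_i:i\in I\}$. The $h_j$ are convex, so $\sum_j|W_j|h_j(x_0)\le\zeta$. Hence $\mathbb EZ(x_0)\ge c-2\zeta$. On the other hand,

$$\mathbb EZ(x_0)\le\frac1{m_++\lambda}\sum_{k\in\mathcal G}\sqrt{e_k}\le C\sqrt{m\mathcal E}\le Cm^{-1/4}.$$

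Again $\zeta\ge c$. In both cases $\mathcal E\ge cm^{-3/2}$ for large $m$. ∎

### A.3 Proof for Theorem 2

Write $h_j=h_j^{[1]}$, $u_k=(m+\lambda)o_k$ and $\bar u=\frac1m\sum_ku_k$. Here $R_0=\Phi(m)$. Expanding (1) around $o_k=y/(m+\lambda)$ gives

$$2\mathcal E=\beta^2\|\bar u-y\|^2+\frac{\beta(1-\beta)}m\sum_k\|u_k-y\|^2. \tag{10}$$

**(i)** In (4), every $u_k$ equals one on the positive inputs. At a negative input $x_i$, it equals one if all $N_i$ covering neurons are dropped, and zero otherwise. So (10) gives $\mathcal E=\beta R_{\rm cov}$.

**(ii)** By (10), each $k$ satisfies

$$\sum_i\mathbb E(u_k(x_i)-y_i)^2\le e:=Cnm^2\mathcal E. \tag{11}$$

If the constant defining $\delta$ is large, then $\delta\le1$ implies $e\le1/(4\kappa)$. A positive input then forces $a_k>0$. Absorbing positive factors, write

$$u_k=\sigma\Big(b_k+\sum_jW_{kj}\xi_jh_j\Big).$$

Apply Lemma 2(b) at each positive input and sum:

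$$\sum_{i:\,y_i=1}\Big[\Big(b_k+\sum_jW_{kj}h_j(x_i)-1\Big)^2+\lambda\sum_jW_{kj}^2h_j(x_i)^2\Big]\le2e.$$

In particular, $\sum_jW_{kj}^2\bar h_j^2\le2e/\lambda$. Cauchy–Schwarz gives

$$|b_k-1|+\frac1p\sum_j|W_{kj}|\bar h_j\le\delta. \tag{12}$$

At a negative input $x_i$, consider the event that all $j$ with $x_i\in H_j$ are dropped. It has probability $(1-p)^{N_i}$. Every remaining neuron has $h_j(x_i)\le\bar h_j$, so $u_k(x_i)\ge1-\delta$ for all $k$. Substituting into (10) proves (ii).

**(iii)** We first prove (3). If $N_{\min}=\min_{y_i=0}N_i$ is positive, the weights $1/N_{\min}$ on $H_1,\dots,H_m$ form a fractional cover. Thus $N_{\min}\le m/\tau$, which gives the lower bound.

Let $(\omega_H)$ be an optimal fractional cover. A half-space drawn with probability $\omega_H/\tau$ contains each negative input with probability at least $1/\tau$. Drawing $m$ of them independently gives $\mathbb ER_{\rm cov}\le\frac12(1-p/\tau)^m$.

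Alternatively, take a basic optimal solution, which has at most $n$ nonzero weights. Using $\lfloor m\omega_H/\tau\rfloor$ copies of each half-space gives $N_i\ge m/\tau-n$. This proves (3).

Now let $m\ge C\tau\log n$. Since $m\le n(m/\tau)$, any prescribed power of $nm$ is negligible against $e^{pm/(2\tau)}$ once $C$ is large. Thus every network with $\mathcal E\le2\beta R^*_{\rm cov}\le e^{-pm/\tau}$ has $\delta\le m^{-5}$. Parts (i) and (ii) give the bounds on $\mathcal E^*$.

**(iv)** For a near-minimizer, $\delta\le m^{-5}$, so (ii) gives $R_{\rm cov}\le(1+2m^{-4})R^*_{\rm cov}$. By (3), $(1-p)^{N_i}\le2n(1-p)^{m/\tau-n}$, and hence $N_i\ge m/\tau-Cn$.

It remains to prove $W_{kj}<0$. Removing $H_j$ increases $R_{\rm cov}$ by

$$D_j=\frac1{2n}\sum_{i:\,x_i\in H_j}p(1-p)^{N_i-1}.$$

Replacing it by one random half-space as in (iii) shows that

$$R^*_{\rm cov}\le(1-p/\tau)(R_{\rm cov}+D_j).$$

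Since $2m^{-4}\le p/(4\tau)$, near-optimality implies $D_j\ge pR_{\rm cov}/(2\tau)$.

Suppose $W_{kj}\ge0$. Then $u_k(x_i)\ge1-\delta$ also holds when $j$ is the only kept neuron covering $x_i$. This event is disjoint from the one used in (ii). By (10) and $\tau\le m$,

$$\mathcal E\ge\beta(1-\delta)^2\Big(R_{\rm cov}+\frac{1-\beta}mD_j\Big)\ge(1-2m^{-5})(1+cm^{-3})\,\beta R^*_{\rm cov}.$$

This exceeds $(1+m^{-4})\mathcal E^*$, a contradiction. ∎

### A.4 Proof for Theorem 3

Bound (8) also holds for one-hot labels: apply (7) to each class indicator and its output coordinate. In both cases, therefore,

$$2R(\theta)\le\lambda B^2/m+Cm^{-3/2},\qquad\|F-y\|\le Cm^{-1/2}.$$

Put $q=\sum_{\phi\in\mathcal F}\phi$, so that $\langle y,q\rangle=B$. Let $t=B/m$ and $A_k=\|o_k\|^2-2t\langle o_k,q\rangle+t^2$. By (1),

$$\lambda\sum_kA_k=2R-\frac{\lambda B^2}m-\|F-y+\lambda tq\|^2+\lambda^2t^2\|q\|^2\le Cm^{-3/2}. \tag{13}$$

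**(i)** If $\mathcal F$ has one element, then $A_k=\|o_k-tq\|^2$. Otherwise let $\phi\in\mathcal F$ have the sign of $o_k$. Then $\langle o_k,q\rangle\le\langle o_k,\phi\rangle$, so $\|o_k-t\phi\|^2\le A_k$. Multiplying (13) by $m$ proves the claim.

**(ii)** Rescale so that $o_k=tg_ka_k$ with $g_k\ge0$ and $|a_k|=1$. The map $a\mapsto a\cdot q$ is an isometry, and $A_k=t^2\|g_k-a_k\cdot q\|^2$. Hence

$$\frac1m\sum_k\|g_k-a_k\cdot q\|^2\le Cm^{-1/2}. \tag{14}$$

Since $g_k\ge0$, the negative parts $a_k^-$ satisfy $\frac1m\sum_k|a_k^-|\le Cm^{-1/4}$.

By (14), $\frac Bm\sum_k(a_k\cdot q)a_k$ is within $Cm^{-1/4}$ of $F$, and hence of $y$. Reading coordinate $\alpha'$ on a different class $\alpha$ gives

$$\Big|\frac1m\sum_ka_{k\alpha}a_{k\alpha'}\Big|\le Cm^{-1/4}.$$

Every unit vector $a$ satisfies

$$\min_\alpha|a-e_\alpha|^2\le4|a^-|+2\sum_{\alpha\ne\alpha'}a_\alpha^+a_{\alpha'}^+\le C|a^-|+2\sum_{\alpha\ne\alpha'}a_\alpha a_{\alpha'}.$$

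The first inequality is immediate if $a\le0$. Otherwise take the largest coordinate $a_\alpha$ and use $|a-e_\alpha|^2\le2(1-a_\alpha^2)$.

The average of $\min_\alpha|a_k-e_\alpha|^2$ is therefore at most $Cm^{-1/4}$. The claim follows from (14) and

$$\|g_ka_k-(e_\alpha\cdot q)e_\alpha\|\le\|g_k-a_k\cdot q\|+2|a_k-e_\alpha|.\qquad∎$$

### A.5 Proof for Theorem 4

Let $\gamma$ be the Gaussian measure and $\hat\gamma$ the empirical measure. Write $T_l=\{v_l\cdot x>t_l\}$.

Choose a ball of radius $\rho$ around a relative interior point of each facet of $Q_0$. Let $U_l$ be its product with $\mathbb R^{d-d_0}$. For small $\rho$ and all $l\ne l'$:

- $v_l\cdot x\le t_l-\rho$ on $U_{l'}$;
- the midpoint of any point of $U_l$ and any point of $U_{l'}$ lies in $Q$.

Put $V_l=U_l\cap T_l$. Points of $V_l$ are negative, and $U_l\setminus V_l\subset Q$.

Work on the event that (5) holds for all sets $H\cap D$ and $D\setminus H$, where $H$ is a half-space or empty and $D\in\{Q,V_1,\dots,V_r\}$. This class has VC dimension $O(d)$. Both labels then occur, $\hat\gamma(V_l)\ge c$, and every pure $H$ satisfies

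$$\gamma(H\cap Q)\le C\epsilon_n. \tag{15}$$

Define $\Sigma(H)=\sum_l\hat\gamma(H\mid V_l)$. We claim that every pure $H$ satisfies

$$\Sigma(H)\le1-c\Delta(H)+C\epsilon_n. \tag{16}$$

**Half-spaces near a facet.** Let $H=\{v\cdot x>t\}$ have distance $\Delta\le\eta$ from $T_l$, where $\eta$ is a small constant. For $l'\ne l$,

$$x\in H\cap V_{l'}\quad\Longrightarrow\quad(v-v_l)\cdot x-(t-t_l)>\rho. \tag{17}$$

Chebyshev's inequality and (5) give

$$\hat\gamma(H\mid V_{l'})\le C(\Delta^2+\epsilon_n). \tag{18}$$

Write $x=(t_l+z)v_l+x'$ with $x'\perp v_l$. Then $H=\{z>\psi(x')\}$, where

$$\psi(x')=\frac{t-v\cdot x'}{v\cdot v_l}-t_l .$$

This affine Gaussian variable has $L^2$ norm comparable to $\Delta$. The set $U_l$ contains a product $\{|z|\le\rho/2\}\times U'$, where $U'$ has Gaussian measure at least $c$.

By Gaussian anti-concentration and Chebyshev's inequality, $c\Delta\le|\psi|\le\rho/2$ on at least half of $U'$ in measure, provided $\eta$ is small. Integrating over $z$ gives

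$$\gamma\big(U_l\cap(H\triangle T_l)\big)\ge c\Delta.$$

This set is contained in $(H\cap Q)\cup(V_l\setminus H)$. By (15) and (5), $\hat\gamma(V_l\setminus H)\ge c\Delta-C\epsilon_n$. Together with (18), this proves (16) for small enough $\eta$.

**Half-spaces far from all facets.** There is $\epsilon_0>0$, independent of $d$, such that

$$\Delta(H)\ge\eta,\quad\gamma(H\cap Q)\le\epsilon_0\quad\Longrightarrow\quad\sum_l\gamma(H\mid V_l)\le1-\epsilon_0.$$

By rotational invariance it suffices to prove this for $d=d_0+1$. If it failed, some sequence with $\Delta(H)\ge\eta$ would have $\gamma(H\cap Q)\to0$ and $\liminf\sum_l\gamma(H\mid V_l)\ge1$. These two conditions keep the thresholds $t$ bounded, so a subsequence converges to a half-space $H$.

This open half-space misses $Q$. By convexity and the midpoint property, it meets at most one $V_l$. It must then contain almost all of that $V_l$ and none of $U_l\setminus V_l$. Thus $H=T_l$, a contradiction.

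By (5) and (15), a pure half-space with $\Delta(H)\ge\eta$ therefore has $\Sigma(H)\le1-\epsilon_0/2$. This completes the proof of (16).

**Counting neurons.** Repeating each $T_l$ exactly $\lfloor m/r\rfloor$ times shows that $R^*_{\rm cov}\le\frac12(1-p)^{m/r-1}$. Jensen's inequality over the samples in $V_l$ gives

$$2R_{\rm cov}(\theta)\ge\hat\gamma(V_l)\,(1-p)^{\sum_j\hat\gamma(H_j\mid V_l)}.$$

By Theorem 2(iv), and then by summing over $l$,

$$\sum_j\hat\gamma(H_j\mid V_l)\ge\frac mr-C,\qquad\sum_j\big(1-\Sigma(H_j)\big)\le C. \tag{19}$$

With (16), this gives $\sum_j\Delta(H_j)\le C(1+m\epsilon_n)$.

If $T_l$ is not nearest to $H_j$, then $\hat\gamma(H_j\mid V_l)\le C(\Delta(H_j)+\epsilon_n)$. This follows from (18) when $\Delta(H_j)\le\eta$, and is trivial otherwise. By (19), each $T_l$ is therefore nearest to at least $m/r-C(1+m\epsilon_n)$ neurons, with ties assigned arbitrarily. These counts sum to $m$, which gives the matching upper bounds. ∎

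### A.6 Proof for Theorem 5

Put $\ell=(\nu+1)/2$. A pure half-plane has the form $\{w\cdot x>t\}$ with $t\ge0$. It contains at most $\ell$ vertices, and they are consecutive. Each of the $\nu$ arcs of $\ell$ consecutive vertices occurs in this way. Two arcs cover the polygon, so $\sigma(1-Mh_1-Mh_2)$ fits the data for suitable neurons $h_1,h_2$ and large $M$.

Summing the covering constraints gives $\tau\ge\nu/\ell$, and weight $1/\ell$ on every arc attains equality. An optimal cover must therefore use only full arcs and give every vertex weight exactly one.

Subtracting the equations of neighboring vertices shows that arcs whose positions differ by $\ell$ have equal weight. Since $2\ell\equiv1\pmod\nu$, all weights are equal. The optimal cover is thus unique. By Theorem 2(iv), each arc is used by a fraction $1/\nu+o(1)$ of the neurons.

An arc spans the angle $\pi-\pi/\nu$. A vector that has positive inner product with all its vertices lies within angle $\pi/(2\nu)$ of its bisector. ∎

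### A.7 Proof for Theorem 6

Setting 2 holds with $\tau\le r$. Consider the classifiers obtained by thresholding a weighted sum of $s$ ReLU neurons. Their VC dimension is $O(sd\log(sd))$. Apply (5) to their error sets. With probability at least $1-1/n$, every such classifier with no training error has test error at most $\varepsilon$. Here we may assume $sd\le n$, since otherwise $\varepsilon\ge1$. Work on this event.

**(i)** Fix a second-layer neuron $k$ and use the notation of Appendix A.3. Since all $W_{kj}$ are negative,

$$u_k=\sigma\Big(b_k-\sum_j\xi_jg_j\Big),\qquad g_j=|W_{kj}|h_j\ge0.$$

Put $G=\sum_jg_j$. For the sampled multiset $J$, put $G_J=\frac ms\sum_{j\in J}g_j$. The pruned network is $\sigma(b_k-G_J)$. By (12), $|b_k-1|\le0.01$, and $G_J\le m\delta\le0.01$ on every positive training input.

Fix a negative training input, and evaluate all functions there. Let

$$\ell=\lceil c_0m/r\rceil,\qquad c_0=\frac{p}{2\log(1/(1-p))}\le\frac12.$$

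Condition on dropping the $\ell$ largest $g_j$, and let $G'$ be the sum of the others. Jensen's inequality and (11) give

$$(1-p)^\ell\,\sigma(b_k-G')^2\le Cnm^2e^{-pm/\tau}.$$

Hence $\sigma(b_k-G')^2\le Cnm^2e^{-pm/(2\tau)}$, and the width assumption gives $G'\ge0.9$. It follows that

$$\sum_j\min(g_j,1/\ell)\ge0.9.$$

Indeed, either the $\ell$ largest terms are all at least $1/\ell$, or no term of $G'$ is truncated.

The numbers $\min(\ell g_j,1)$ lie in $[0,1]$ and have mean at least $0.9\ell/m$. The multiplicative Chernoff bound gives

$$\mathbb P_J(G_J<0.8)\le e^{-cs\ell/m}\le n^{-2}.$$

Take a union bound over the negative training inputs. With probability at least $1-1/n$, both the pruned network and the classifier $\mathbf 1_{\{G_J<0.8\}}$ have no training error. Both then have test error at most $\varepsilon$.

**(ii)** If $G(x)<0.7$, Markov's inequality gives $\mathbb P_J(G_J(x)<0.8)\ge1/8$. Averaging over $J$, for each $k$,

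$$\mathcal D\{x\notin Q:G(x)<0.7\}\le8(\varepsilon+1/n).$$

At test time $u_k\le1.01$ everywhere, and $u_k\le0.31$ where $G\ge0.7$. Since $f_\theta=\beta\bar u$, the inequality $f_\theta(x)>1/2$ requires $G(x)<0.7$ for more than a quarter of the indices $k$. Markov's inequality gives the bound $32(\varepsilon+1/n)$.

If $x\notin\bigcup_jH_j$, then $h_j(x)\le\bar h_j$ for all $j$. By (12), $f_\theta(x)\ge\beta(1-\delta)>1/2$.

**(iii)** Let $\Lambda=C\sqrt{d\log n}$, so that $\gamma\{1+|x|>\Lambda\}\le n^{-2}$. We may assume $\epsilon_n\Lambda\le c$, since otherwise the claim is trivial. Work also on the event of Appendix A.5 and on the event that $1+|x_i|\le\Lambda$ for all $i$.

If $\Delta(H_j)<\rho/\Lambda$, then by (17) the half-space $H_j$ contains samples from at most one $V_l$. So $\Sigma(H_j)\le1$. For the other $j$, the same inequality follows from (16).

All terms in the second sum of (19) are therefore nonnegative. Put $\omega=\sqrt{\epsilon_n/\Lambda}\ge C\epsilon_n$. By (16), at most $C/\omega$ neurons have $\Delta(H_j)\ge\omega$. By (15), together they cover Gaussian mass at most $C\epsilon_n/\omega$ in $Q$.

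Any point of $Q$ covered by another neuron either has $1+|x|>\Lambda$ or lies within $\omega\Lambda$ of a facet hyperplane. Consequently,

$$\gamma\Big(Q\cap\bigcup_jH_j\Big)\le\frac{C\epsilon_n}\omega+C\omega\Lambda+n^{-2}\le C\sqrt{\frac{(d\log n)^{3/2}}n}.$$

By (ii), the remaining error is at most $Cd\log^3n/n$, which is absorbed in this bound when $\epsilon_n\Lambda\le c$. ∎
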